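\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\la}{\mathtt a}
\newcommand{\lb}{\mathtt b}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Undecidable Stability Problems for Linear Impulsive Systems with Different Periodic Impulse Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two linear impulsive subsystems with rational coefficients that jump along different periodic time sequences. Three stability problems for their interconnection are proved to be undecidable, each in a fixed large dimension. The first is Lyapunov stability for one explicit pair of periodic sequences with incommensurate periods. The second is input-to-state stability (ISS) for all equally spaced sequences with period ratio in $(1,1.1)$, even if the synchronous interconnection is known to be ISS. The third is whether the ISS gain is at most one, for disjoint sequences with periods $\sqrt5-1$ and $1$. Hence no condition with algorithmically checkable certificates is necessary and sufficient for any of these properties. The reason is that periodic impulses can reproduce arbitrary switching: for invertible matrices with $X^4=Y^4$, one fixed schedule generates exactly the set of all products of $X$ and $Y$.
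\end{abstract}

\end{frontmatter}

\section{Introduction}

The state of an impulsive system follows a differential equation and is reset at prescribed times, see \cite{SP95}. Input-to-state stability (ISS), due to \cite{Son89}, can be verified for such systems by the Lyapunov and dwell-time conditions of \cite{HLT08}. Small-gain theorems for networks whose subsystems jump simultaneously were obtained by \cite{DKMN12} and \cite{DM13}, and for hybrid networks by \cite{MYL18}.

\cite{DF16} allowed each of two subsystems to have its own impulse sequence. The interconnection then has three jump maps, one for each subsystem and one for simultaneous jumps. They proved a sufficient condition for ISS, explained where it is conservative, and asked for an analysis that is both flexible and precise.

The natural first case for a precise analysis is that of linear subsystems with periodic impulse sequences. If the periods are given and commensurate, stability can be read from a monodromy matrix. Systems whose components are updated with different periods or phases have been studied since \cite{KKKK84}; see the survey \cite{Koz04}. One may hope for an exact test here, because the order of the impulses of two equally spaced sequences is highly structured. For incommensurate periods it is a Sturmian word, and the first-order theory of Sturmian words is decidable by \cite{HMO21}.

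The known negative results do not exclude such a test. \cite{Koz90} showed that there is no algebraic criterion of stability under all update orders. \cite{BT00} proved that boundedness under arbitrary switching is undecidable, and the preprint \cite{CT26} extends this to continuous time. In these problems the order of the matrices is chosen freely. The result of \cite{BBKT01} needs no switching, but it needs a nonlinearity. \cite{AS92} and \cite{KS22} proved undecidability results for matrix products taken along the digits of an integer, which again range over all words.

The aim of this paper is to show that different periods alone lead to undecidability. We take a feedback loop of a sample-and-hold element and a linear update, with rational matrices of a fixed large size and no motion between impulses. No algorithm decides any of the following properties.
\begin{itemize}
\item Lyapunov stability, for one explicit pair of periodic sequences, one of which has three impulses per period (Theorem~\ref{thm:fixed}). This problem contains no uncertainty and no choice of switching.
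\item ISS for all equally spaced sequences with period ratio in $(1,1.1)$ and arbitrary phases, given that the synchronous loop is ISS (Theorem~\ref{thm:iss}).
\item The bound $\gamma^*\le1$ for the ISS gain, for disjoint equally spaced sequences with periods $\sqrt5-1$ and $1$, given that the loop is ISS (Theorem~\ref{thm:gain}).
\end{itemize}
Decidability of ISS itself for a single pair of incommensurate sequences is not settled here.

The difficulty is that a periodic schedule has few patterns. A Sturmian word contains only $n+1$ words of length $n$, while arbitrary switching produces $2^n$. We use cancellation to overcome this: the jump matrices are chosen so that long products along the schedule reduce to short ones, and every short product is obtained.

Section 2 gives a motivating example, and Section 3 contains the definitions. Section 4 treats systems with three jump maps. Interconnections of two subsystems are studied in Section 5. Section 6 discusses the scope of the results.

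\section{Motivation}

Dwell-time conditions count the impulses of each type. The next example adds one sequence to the schedule of odd and even days used in \cite{DF16}.

\subsubsection{Example 1.}
Let $X,Y$ be invertible matrices of the same size. The state $x=(x',x'')$ is constant between impulses and jumps according to
\begin{equation}\label{ex}
(x',x'')\mapsto
\begin{cases}
(0,x'), & t=1,3,5,\ldots,\\
(x'',0), & t=2,4,6,\ldots,\\
(Xx',Y^{-1}x''), & t=\sqrt5,2\sqrt5,\ldots
\end{cases}
\end{equation}
Thus a stock is moved daily between two storages, and every $\sqrt5$ days it is transformed in a way that depends on its location. At time $n\sqrt5$ the stock is $Z_n\cdots Z_1x'(0)$, where
\begin{equation}\label{Z}
Z_j=\begin{cases}
X, & \lfloor j\sqrt5\rfloor\text{ even},\\
Y^{-1}, & \lfloor j\sqrt5\rfloor\text{ odd}.
\end{cases}
\end{equation}
For scalars $X=Y$ this product is $X^{S_n}$ with $S_n=\sum_{j\le n}(-1)^{\lfloor j\sqrt5\rfloor}$. These sums are nonnegative and unbounded, see \cite{BR09} and \cite{BF25}. So all solutions are bounded for $X=Y=1/2$, but not for $X=Y=2$. The two systems have the same impulse counts, and their jump maps have the same norms. \hfill$\square$

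We shall see that for matrices the stability of \eqref{ex} can be as hard to determine as stability under arbitrary switching.

\section{Linear Systems with Periodic Impulses}

We use the maximum norm $|\cdot|$ for vectors, the induced norm $\|\cdot\|$ for matrices, and the supremum norm $\|u\|$ for inputs. Let $\mathbb T_1,\ldots,\mathbb T_p$ be disjoint sets, each contained in a finite union of arithmetic progressions. For $t>t_0=0$ and a constant $\lambda\ge0$ consider
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=-\lambda x(t), & t\notin\bigcup_i\mathbb T_i,\\
x(t)=J_ix^-(t)+B_iu^-(t), & t\in\mathbb T_i,
\end{cases}
\end{equation}
where signals are right-continuous and $(\cdot)^-$ is the left limit. Let $\Phi(t,s)$ be the transition matrix for $u=0$.

\begin{definition}
System \eqref{sys} is Lyapunov stable if $\sup_{t\ge0}\|\Phi(t,0)\|<\infty$. It is exponentially stable if $\|\Phi(t,s)\|\le Ce^{-\mu(t-s)}$ for some $C,\mu>0$ and all $t\ge s\ge0$.
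\end{definition}

\begin{definition}
System \eqref{sys} is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions satisfy
\begin{equation}\label{iss}
|x(t)|\le\beta(|x(0)|,t)+\gamma(\|u\|),\quad t\ge0.
\end{equation}
The ISS gain $\gamma^*$ is the infimum of the slopes of the linear functions $\gamma$ for which \eqref{iss} holds with some $\beta\in\mathcal{KL}$.
\end{definition}

The number of impulses per unit time is bounded. By variation of constants, an exponentially stable system is therefore ISS. Its gain $\gamma^*$ is the supremum of $|x(t)|$ over $t\ge0$ and $\|u\|\le1$ with $x(0)=0$.

Our reductions start from Hilbert's tenth problem in the following form, see \cite{Mat93}. There are $m,d_0\in\mathbb N$ such that no algorithm decides whether an integer polynomial $D$ in $m$ variables, of degree at most $d_0$, has a zero in $\mathbb Z^m$. We call $D$ \emph{solvable} if it has one. The next lemma is a standard type of encoding, compare \cite{AS92}.

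\begin{lem}\label{lem:dioph}
There are integer $d\times d$ matrices $M_1,M_2$ whose products form a group $\Gamma$, and a coordinate vector $c$, such that from each $D$ one can compute $v\in\mathbb Z^d$ with the following properties. If $D$ is unsolvable, then $c^TMv<0$ for all $M\in\Gamma$. If $D$ is solvable, then $c^TMv=1$ for some $M\in\Gamma$.
\end{lem}
\begin{pf}
Identify $\mathbb R^d$ with the polynomials $F$ in $m$ variables of degree at most $2d_0$, in the monomial basis. Let $Sz=(-z_m,z_1,\ldots,z_{m-1})$ and
\begin{gather*}
(M_1F)(z)=F(z_1+1,z_2,\ldots,z_m),\\
(M_2F)(z)=F(Sz),\quad c^TF=F(0),\quad v=1-2D^2.
\end{gather*}
The map $S$ has finite order, and conjugating the shift by powers of $S$ gives the shifts by $\pm1$ in every coordinate. So the products form a group, and the numbers $c^TMv$ are exactly the values $1-2D(z)^2$, $z\in\mathbb Z^m$.
\end{pf}

For each $D$ we fix a rational $\eps>0$ with
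\begin{equation}\label{eps}
\eps\max\{1,|v|,\|M_1^{\pm1}\|,\|M_2^{\pm1}\|\}\le1/4.
\end{equation}
When matrices are multiplied along a word, the factors of later letters stand on the left.

\section{Systems with Three Jump Maps}

Put $\omega=2+\sqrt5$, so that $1/\omega=\sqrt5-2=\omega-4$. Mark the points $1,2,\ldots$ by the letter $\la$ and the points $\omega,2\omega,\ldots$ by $\lb$. Reading the marks from left to right gives an infinite word $W$. Its $j$th $\la$ is preceded by $\lfloor j/\omega\rfloor$ letters $\lb$, and its $j$th $\lb$ by $\lfloor j\omega\rfloor$ letters $\la$.

Let $\sigma$ be the substitution $\la\mapsto\la^4\lb$, $\lb\mapsto\la$. The $j$th $\lb$ of $\sigma(W)$ is preceded by $4j+\lfloor j/\omega\rfloor=\lfloor j\omega\rfloor$ letters $\la$, so $\sigma(W)=W$. Hence the words $s_k=\sigma^k(\la)$, $k\ge0$, are prefixes of $W$. With $s_{-1}=\lb$ they satisfy
\begin{equation}\label{rec}
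s_{k+1}=s_k^4s_{k-1},\quad k\ge0.
\end{equation}
We need a form of the classical Ostrowski decomposition.

\begin{lem}\label{lem:prefix}
Every prefix of $W$ has the form $s_k^{e_k}\cdots s_1^{e_1}s_0^{e_0}$ with $0\le e_j\le4$. Conversely, if $0\le e_j\le3$ for all $j$, then this word followed by $\la$ is a prefix of $W$.
\end{lem}
\begin{pf}
By \eqref{rec}, a proper prefix of $s_{k+1}$ is $s_k^ew$ with $e\le4$ and $w$ a proper prefix of $s_k$. Conversely, if $w\la$ is a prefix of $s_k$ and $e\le3$, then $s_k^ew\la$ is a prefix of $s_{k+1}$. Both claims follow by induction from $s_0=\la$.
\end{pf}

Denote by $\mathcal M(X,Y)$ the set of all products of $X$ and $Y$, including $I$. These are the transition matrices of arbitrary switching between $X$ and $Y$.

\begin{thm}\label{thm:monoid}
Let $X,Y$ be invertible matrices with $X^4=Y^4$. Then the matrices \eqref{Z} satisfy
\[
\{Z_n\cdots Z_1:\ n\ge0\}=\mathcal M(X,Y).
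\]
\end{thm}
\begin{pf}
The matrix $\Delta=X^4=Y^4$ commutes with $X$ and $Y$. Read a word $w$ starting in a state $i\in\{0,1\}$. The letter $\lb$ changes the state and contributes the factor $I$. The letter $\la$ keeps the state and contributes $X$ in state $0$ and $Y^{-1}$ in state $1$. Let $\phi_i(w)$ be the product of the factors. Since $\lfloor j/\omega\rfloor=\lfloor j\sqrt5\rfloor-2j$, the products $Z_n\cdots Z_1$ are the values of $\phi_0$ on the prefixes of $W$.

The word $s_k$ changes the state exactly when $k$ is odd. For $k\ge0$ we have
\begin{equation}\label{blocks}
\begin{aligned}
\phi_0(s_{2k-1})&=\Delta^k, & \phi_0(s_{2k})&=X,\\
\phi_1(s_{2k-1})&=\Delta^{-k}, & \phi_1(s_{2k})&=Y^{-1}.
\end{aligned}
\end{equation}
This is clear for $k=0$. It follows inductively from \eqref{rec}, because $s_{2k}^4$ contributes $\Delta$ in state $0$ and $\Delta^{-1}$ in state $1$, while $s_{2k+1}^4$ contributes $I$.

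To a word $w=s_{2k-1}^{e_{2k-1}}\cdots s_0^{e_0}$ attach the pair
\[
(U,V)=\big(\phi_0(w),\Delta^k\phi_1(w)\big).
\]
For $k=0$ the word is empty and the pair is $(I,I)$. Now replace $w$ by $s_{2k+1}^fs_{2k}^ew$ and $k$ by $k+1$. By \eqref{blocks}, the new pair is
\begin{equation}\label{pair}
\begin{cases}
(UX^e,\ VY^{4-e}), & f\text{ even},\\
(VY^{4-e},\ UX^e), & f\text{ odd}.
\end{cases}
\end{equation}
For $0\le e\le4$ both entries stay in $\mathcal M(X,Y)$. The first part of Lemma~\ref{lem:prefix} now gives the inclusion $\subset$.

For the other inclusion, follow one entry of the pair through the steps \eqref{pair}. If it is in the first position, $e=1$ multiplies it on the right by $X$. If it is in the second, $e=3$ multiplies it by $Y$. The choice of $f\in\{0,1\}$ then puts it in whichever position is needed next. Since both entries start at $I$, any product of $X$ and $Y$ can be built and left in the first position. All digits used are at most $3$, so the resulting word is a prefix of $W$.
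\end{pf}

The relation $X^4=Y^4$ leaves room for any finite family of invertible matrices.

\begin{lem}\label{lem:block}
Let $A_1,\ldots,A_r$ be invertible rational matrices of the same size and let $\delta>0$ be rational. One can compute block matrices $X,Y$, with block indices in $\mathbb Z/4r\mathbb Z$, such that $X^4=Y^4=\delta I$ and:
\begin{enumerate}
\item[(i)] each block row and block column of $X$ and $Y$ has one nonzero block, equal to $I$, $\delta I$, $A_i$ or $\delta A_i^{-1}$;
\item[(ii)] every product of the $A_i$ is the $(0,0)$ block of an element of $\mathcal M(X,Y)$.
\end{enumerate}
\end{lem}
\begin{pf}
For $i=1,\ldots,r$, let $X$ move the components along the cycle
\[
4i\to4i+1\to4i+2\to4i+3\to4i
\]
with factors $A_i,I,I,\delta A_i^{-1}$. Let $Y$ move them along
\[
4i-2\to4i-1\to4i\to4i+1\to4i-2
\]
with factors $I,I,I,\delta I$. This gives $X^4=Y^4=\delta I$ and (i). Every move $j\to j+1$ is available with factor $I$, and $4i\to4i+1$ is also available with factor $A_i$. So one tour from $0$ to $0$ can collect any single $A_i$. Repeated tours give (ii).
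\end{pf}

\begin{thm}\label{thm:three}
From $D$ one can compute invertible rational matrices $X,Y$ of size $12(d+1)$ with $X^4=Y^4$, such that $\mathcal M(X,Y)$ is bounded if and only if $D$ is unsolvable. Consequently, Lyapunov stability of \eqref{ex} with rational $X,Y$ is undecidable in a fixed dimension.
\end{thm}
\begin{pf}
We adapt the restart matrix of \cite{BT00} so that it becomes invertible. Let
\[
A_i=\begin{pmatrix}1&0\\0&\eps M_i\end{pmatrix},\ i=1,2,\qquad
A_3=\begin{pmatrix}1&\eps c^T\\ \eps v&\eps I\end{pmatrix}.
\]
By \eqref{eps}, $\det A_3=\eps^d(1-\eps c^Tv)\ne0$. Apply Lemma~\ref{lem:block} with $\delta$ so small that $\delta\le1/2$ and $\delta\|A_i^{-1}\|\le1/2$ for all $i$.

Let $D$ be unsolvable. Then $c^T\zeta\le0$ on the convex cone $\mathcal Z$ generated by $\Gamma v$. The set
\[
\{(\xi,\zeta):\ \zeta\in\mathcal Z,\ |\zeta|\le\xi\le1\}
\]
is invariant under $A_1$ and $A_2$. It is also invariant under $A_3$, since the image $(\xi',\zeta')$ has $\zeta'\in\mathcal Z$, $3\xi/4\le\xi'\le\xi$ and $|\zeta'|\le\xi/2$. Hence $|A(1,0)|\le1$ for every product $A$ of the $A_i$.

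Moreover, $A_i(0,\zeta)=\xi'(1,0)+(0,\zeta')$ with $|\xi'|,|\zeta'|\le|\zeta|/4$ for every $\zeta$. Induction on the length of $A$ gives $|A(0,\zeta)|\le|\zeta|$. Thus $\|A\|\le2$. In a nonzero block of an element of $\mathcal M(X,Y)$, such products $A$ alternate with factors of norm at most $1/2$. So all elements of $\mathcal M(X,Y)$ have norm at most $2$.

Let $D$ be solvable. Then $c^TMv=1$ for a product $M$ of $k$ matrices $M_i$. Let $A=\diag(1,\eps^kM)$ be the corresponding product of the $A_i$, and let $E=\lim_nA_1^n=\diag(1,0)$. We have
\[
EA_3AA_3E=(1+\eps^{k+2})E.
\]
All powers of this matrix are limits of products of the $A_i$. These products are therefore unbounded, and so is $\mathcal M(X,Y)$ by Lemma~\ref{lem:block}(ii).

Finally, by Theorem~\ref{thm:monoid}, system \eqref{ex} is Lyapunov stable if and only if $\mathcal M(X,Y)$ is bounded.
\end{pf}

\subsubsection{Example 1 (revisited).}
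Let $X^4=Y^4$, and add the flow $\dot x=-x$ and additive inputs to \eqref{ex}. The resulting system is always ISS. Indeed, $W=\sigma^k(W)$ is a concatenation of the words $s_k$ and $s_{k-1}$ for every $k\ge1$. By \eqref{blocks} their matrices have norm at most $C^k$ for some $C\ge1$, and their lengths are at least $4^{k-1}$. Any $n$ consecutive letters $\la$ of $W$ lie in a subword of length at most $2n$. Hence
\[
\|Z_{j+n}\cdots Z_{j+1}\|\le C_k\,C^{2kn/4^{k-1}}
\]
with $C_k$ independent of $j$ and $n$. Taking $k$ large proves exponential stability. However, \eqref{iss} holds with $\beta(r,t)=C'e^{-t}r$ for some $C'$ if and only if $\mathcal M(X,Y)$ is bounded. So ISS with a prescribed decay rate is undecidable. \hfill$\square$

\section{Interconnections of Two Subsystems}

Consider two subsystems with states $x_1,x_2\in\mathbb R^N$, flows $\dot x_i=-\lambda x_i$, and jumps
\begin{equation}\label{loop}
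\begin{cases}
x_1(t)=x_2^-(t), & t\in\widehat{\mathbb T}_1,\\
x_2(t)=Px_2^-(t)+Qx_1^-(t)+Bu^-(t), & t\in\widehat{\mathbb T}_2.
\end{cases}
\end{equation}
At a common impulse time both rules are applied to the left limits, as in \cite{DF16}. Thus \eqref{loop} has the form \eqref{sys} with $p=3$. Except in Remark~\ref{rem:two}, we take $\lambda=0$.

We call the points of $\widehat{\mathbb T}_1$ \emph{samples} and those of $\widehat{\mathbb T}_2$ \emph{updates}. A \emph{hold} is the open interval between consecutive samples.

Let $u=0$. After a sample that is not an update we have $x_1=x_2$. During the next hold, each increment of $x_2$ after the first is $P$ times the preceding one. So the first $n$ updates of this hold multiply $x_2$ by
\begin{equation}\label{Hn}
H_n=I+(I+P+\dots+P^{n-1})(H_1-I),
\end{equation}
where $H_1=P+Q$ and $H_0=I$. We also need the pattern: sample, update, simultaneous jump, update, sample. Its last update uses the value that $x_2$ had after the first one. Hence this pattern multiplies $x_2$ by
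\begin{equation}\label{Hstar}
H_*=PH_2+QH_1=H_1^2+P^2(H_1-I).
\end{equation}
Write $[H]$ for the upper left block of a matrix split into four blocks of equal size.

\begin{lem}\label{lem:real}
Let $G,G',G''$ be rational square matrices of the same size, with $G-I$ invertible. One can compute rational $P,Q$ such that $H_1=\diag(G,0)$, $[H_2]=G'$ and $[H_3]=G''$. The same holds with $[H_*]=G''$ in place of the last equality.
\end{lem}
\begin{pf}
Take $P=\left(\begin{smallmatrix}P_1&P_2\\I&0\end{smallmatrix}\right)$ and $Q=\diag(G,0)-P$. By \eqref{Hn} and \eqref{Hstar},
\begin{align*}
[H_2]&=G+P_1(G-I),\\
[H_3]&=[H_2]+(P_1^2+P_2)(G-I),\\
[H_*]&=G^2+(P_1^2+P_2)(G-I).
\end{align*}
Solve first for $P_1$ and then for $P_2$.
\end{pf}

\subsection{Lyapunov stability for fixed sequences}

\begin{thm}\label{thm:fixed}
Let $\Theta=3+\sqrt5/2$ and
\[
\widehat{\mathbb T}_1=\{0,\tfrac52,\tfrac72\}+\Theta\mathbb Z,\qquad \widehat{\mathbb T}_2=\mathbb Z.
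\]
There is $N$ such that no algorithm decides, given $P,Q\in\mathbb Q^{N\times N}$, whether \eqref{loop} is Lyapunov stable.
\end{thm}
\begin{pf}
Take $X,Y$ from Theorem~\ref{thm:three}. By Lemma~\ref{lem:real} choose $P,Q$ with
\[
H_1=\diag(-I,0),\quad [H_2]=X,\quad [H_3]=Y^{-1}.
\]
No positive sample is an integer. For $j\ge1$ the interval from $j\Theta$ to $(j+1)\Theta$ consists of three holds, of lengths $5/2$, $1$ and $(\sqrt5-1)/2$. The first contains two updates if the fractional part of $j\Theta$ is below $1/2$, that is, if $\lfloor j\sqrt5\rfloor$ is even. Otherwise it contains three. The second hold contains one update, and the third at most one. Therefore $x_2(j\Theta)=(z,0)$ implies
\[
x_2((j+1)\Theta)=(\pm Z_jz,0).
\]
Every unforced solution has $x_1(\Theta)=x_2(\Theta)=(z,0)$ for some $z$, because the hold $(7/2,\Theta)$ applies $H_1$. Every $z$ occurs, since $x_1(0)=x_2(0)=(z_0,0)$ gives $z=Xz_0$. Each period contains a bounded number of jumps. So the loop is Lyapunov stable if and only if the products $Z_n\cdots Z_1$ are bounded. By Theorems~\ref{thm:monoid} and \ref{thm:three}, this holds if and only if $D$ is unsolvable.
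\end{pf}

\subsection{ISS under a small mismatch of periods}

Now let $\widehat{\mathbb T}_i=\theta_i+T_i\mathbb Z$. If $T_1<T_2$, there is a sample between any two updates, and the loop is governed by the single matrix $P+Q$. We consider a sampler that is slightly too slow. A zero of $D$ will be encoded in the ratio $T_1/T_2$.

For coprime $0<p<q$, the Christoffel word of $p/q$ has length $q$. Its $i$th letter is $\la$ or $\lb$ according as
\[
\lfloor ip/q\rfloor-\lfloor(i-1)p/q\rfloor
\]
is $0$ or $1$; see \cite{BLRS09}. Its last letter is $\lb$. Let $w_{p/q}$ be this word without its last letter. Given matrices $R_\la,R_\lb$, let $R_w$ be their product along $w$.

\begin{lem}\label{lem:chr}
There are integer matrices $R_\la,R_\lb$ of size $4d$ and norm at most $1/(4\eps)$, and vectors $\hat c,\hat v$ obtained by padding $c,v$ with zeros, with the following properties. If $D$ is unsolvable, then $\hat c^TR_w\hat v\le0$ for all words $w$. If $D$ is solvable, then $\hat c^TR_w\hat v=1$ for some $w=w_{p/q}$.
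\end{lem}
\begin{pf}
Read words with states $(i,j)\in(\mathbb Z/2\mathbb Z)^2$, where $\la$ changes $i$ and $\lb$ changes $j$. The factor contributed by a letter depends on the state in which it is read:
\[
\begin{array}{c|cccc}
 &(0,0)&(1,0)&(0,1)&(1,1)\\ \hline
\la& I&M_1&I&M_1^{-1}\\
\lb& M_2^{-1}&M_2&I&I
\end{array}
\]
Let $\pi_s(w)\in\Gamma$ be the product along $w$ from the state $s$. The matrices $R_\la,R_\lb$ perform these transitions, with these factors, on four copies of $\mathbb R^d$ indexed by the states. Put $v$ in copy $(0,0)$ and $c$ in copy $(1,0)$. Then $\hat c^TR_w\hat v$ equals $c^T\pi_{(0,0)}(w)v$ if $w$ leads from $(0,0)$ to $(1,0)$, and $0$ otherwise. This proves the first claim.

Let $\mu_1$ fix $\la$ and map $\lb\mapsto\la\la\lb$. Let $\mu_2$ fix $\lb$ and map $\la\mapsto\la\lb\lb$. Both substitutions preserve Christoffel words. Indeed, such a word with $r$ letters $\la$ and $p$ letters $\lb$ is characterized by its $j$th $\lb$ being preceded by $\lceil jr/p\rceil$ letters $\la$. Equivalently, its $i$th $\la$ is preceded by $\lfloor(i-1)p/r\rfloor$ letters $\lb$. So $\mu_1$ replaces $r$ by $r+2p$, and $\mu_2$ replaces $p$ by $p+2r$.

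Define $g_1(i,0)=M_1$, $g_1(i,1)=I$, $g_2(0,j)=M_2$ and $g_2(1,j)=I$. If $w$ leads from $s$ to $s'$, then so does $\mu_k(w)$, and
\begin{equation}\label{gauge}
\pi_s(\mu_k(w))=g_k(s')^{-1}\pi_s(w)\,g_k(s).
\end{equation}
It suffices to check \eqref{gauge} for single letters. The letter fixed by $\mu_k$ does not change $g_k$, and its factor is a power of $M_k$. For $k=1$ and $w=\lb$, both sides equal $\pi_s(\lb)M_1$ if $j=0$, and $M_1^{-1}$ if $j=1$. For $k=2$ and $w=\la$, both equal $M_2$ if $i=0$, and $M_2^{-1}\pi_s(\la)$ if $i=1$.

For words leading from $(0,0)$ to $(1,1)$, formula \eqref{gauge} says that $\mu_k$ multiplies $\pi_{(0,0)}$ on the right by $M_k$. The Christoffel word $\la\lb$ is such a word, with product $M_2$. Hence for every $M\in\Gamma$ some Christoffel word leads to $(1,1)$ with product $M_2M$. Its last letter is read in state $(1,0)$ and contributes $M_2$. Removing it gives a word $w_{p/q}$ that leads to $(1,0)$ with product $M$. Choose $M$ with $c^TMv=1$.
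\end{pf}

The factors in this proof are suggested by the classical point-pushing description of mapping classes of a sphere with four punctures, see \cite{FM12}.

\begin{thm}\label{thm:iss}
Let $\widehat{\mathbb T}_i=\theta_i+T_i\mathbb Z$ and $B=I$. There is $N$ such that from $D$ one can compute $P,Q\in\mathbb Q^{N\times N}$ for which \eqref{loop} has the following properties.
\begin{enumerate}
\item[(a)] It is ISS if $\widehat{\mathbb T}_1=\widehat{\mathbb T}_2$.
\item[(b)] If $D$ is unsolvable, it is ISS for all $\theta_1,\theta_2$ and all periods with $1<T_1/T_2<1.1$.
\item[(c)] If $D$ is solvable, it has an exponentially growing unforced solution for $\theta_1=\theta_2=0$ and some ratios $T_1/T_2>1$ arbitrarily close to $1$.
\end{enumerate}
Thus it is undecidable whether a loop that is ISS under synchronous impulses is ISS for all phases and all ratios in $(1,1.1)$. The same is true for the question whether this holds on some interval $(1,1+\delta)$, $\delta>0$.
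\end{thm}
\begin{pf}
Steps 1--3 construct a loop with properties (b) and (c). Step 4 enlarges it to obtain (a).

\emph{Step 1: the order of impulses.}
After scaling and shifting time, the updates are the integers and the $j$th sample is $\theta+j+j/\nu$, with $\nu>10$. Put $\rho_i=(i-\theta)\nu$ for $i\in\mathbb Z$. Sample $j$ is an update if and only if $j=\rho_i$ for some $i$. The hold after sample $j$ contains two updates if $j<\rho_i<j+1$ for some $i$, and one update otherwise.

Call the interval from sample $\lceil\rho_i\rceil-1$ to sample $\lfloor\rho_i\rfloor+1$ the $i$th \emph{event}. If $\rho_i\notin\mathbb Z$, it is a \emph{long hold} and applies $H_2$. If $\rho_i\in\mathbb Z$, it is a \emph{coincidence} and applies $H_*$. Between events $i-1$ and $i$ there are
\begin{equation}\label{ni}
n_i=\lceil\rho_i\rceil-\lfloor\rho_{i-1}\rfloor-2\in[\nu-2,\nu)
\end{equation}
holds, each of which applies $H_1$.

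\emph{Step 2: the matrices.}
On triples $(\xi,\eta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{4d}$ define, for $\mathtt x\in\{\la,\lb\}$,
\begin{align*}
\Lambda(\xi,\eta,\zeta)&=(\xi,\ \eta/2,\ \zeta),\\
E_{\mathtt x}(\xi,\eta,\zeta)&=(\xi-\eta,\ \xi-\eta,\ \eps R_{\mathtt x}\zeta),\\
E_*(\xi,\eta,\zeta)&=(\xi-\eta+\hat c^T\zeta)\,(1,1,\eps\hat v).
\end{align*}
On pairs $(z^0,z^1)$ of such triples put
\begin{align*}
G(z^0,z^1)&=(-\Lambda z^1,\ \Lambda z^0),\\
G'(z^0,z^1)&=(E_\la z^0+E_\lb z^1,\ 0),\\
G''(z^0,z^1)&=(E_*z^0+E_*z^1,\ 0).
\end{align*}
The eigenvalues of $G$ are purely imaginary. So Lemma~\ref{lem:real} gives $P,Q$ with $H_1=\diag(G,0)$, $[H_2]=G'$ and $[H_*]=G''$.

\emph{Step 3: the dynamics from event to event.}
Every event is preceded and followed by $H_1$, which erases the lower half of $x_2$. So only the upper half matters. For any initial time and state, after a transient of bounded length this half has the form $((\xi,\xi,\zeta),0)$ at the end of each event.

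The vector $G^n(z,0)$ is $\pm(\Lambda^nz,0)$ for even $n$ and $\pm(0,\Lambda^nz)$ for odd $n$. Let $\mathtt x_i$ be $\la$ for even $n_i$ and $\lb$ for odd $n_i$. Up to a common sign, passing from the end of event $i-1$ to the end of event $i$ maps $(\xi,\zeta)$ to
\begin{equation}\label{long}
\xi'=(1-2^{-n_i})\xi,\qquad \zeta'=\eps R_{\mathtt x_i}\zeta
\end{equation}
for a long hold, and to
\begin{equation}\label{coin}
\xi'=(1-2^{-n_i})\xi+\hat c^T\zeta,\qquad \zeta'=\eps\xi'\hat v
\end{equation}
for a coincidence.

The map \eqref{long} has norm at most $1-2^{-\nu}$. If there is at most one coincidence, the loop is therefore exponentially stable.

Otherwise $\nu$ is rational, with reduced denominator $q$. The schedule is then periodic, and exactly every $q$th event is a coincidence. Number the events so that event $0$ is one. After a coincidence the state is determined by $\xi$. By \eqref{long} and \eqref{coin}, one period multiplies $\xi$ by $\pm\kappa$, where
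\begin{equation}\label{kappa}
\kappa=\prod_{i=1}^q(1-2^{-n_i})+\eps^q\,\hat c^TR_w\hat v
\end{equation}
and $w=\mathtt x_1\cdots\mathtt x_{q-1}$. The product in \eqref{kappa} lies in $(0,1)$. If $D$ is unsolvable, the second term lies in $[-4^{-q},0]$. Then $|\kappa|<1$ and the loop is exponentially stable. This proves (b).

If $D$ is solvable, take $p/q$ from Lemma~\ref{lem:chr}. Let $\theta=0$ and $\nu=L+p/q$ with $L>10$ odd. By \eqref{ni}, $n_q=L-1$ and
\[
n_i=L-1+\lfloor ip/q\rfloor-\lfloor(i-1)p/q\rfloor,\quad 1\le i<q.
\]
Hence $w=w_{p/q}$ and $\kappa\ge(1-2^{1-L})^q+\eps^q$. This exceeds $1$ for all large odd $L$. The monodromy matrix then has an eigenvalue of modulus $\kappa>1$, which gives an exponentially growing solution defined for all $t\in\mathbb R$. Since $T_1/T_2=1+1/\nu\to1$, we obtain (c).

\emph{Step 4: the synchronous loop.}
We add a feedback that is inactive for the above schedules. Enlarge $x_2$ to $(\psi^0,\ldots,\psi^{l+3})$, where $\psi^0$ is the old state and all $\psi^j$ have the same size. Let bars denote the copies held in $x_1$. The new update rule is
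\begin{align*}
\psi^0&\leftarrow P\psi^0+Q\bar\psi^0+\textstyle\sum_{j=0}^lK_j\psi^{j+3},\\
\psi^j&\leftarrow\psi^{j-1}-\bar\psi^{j-1},\quad j=1,2,3,\\
\psi^j&\leftarrow\psi^{j-1},\quad 4\le j\le l+3.
\end{align*}
Let $\psi_k^j$ be the value just before update $k$. Put $\chi_k=1$ if $(k-1,k)$ contains no sample, and $\chi_k=0$ otherwise. The copy used at update $k$ is $\psi^j_{k-\chi_k}$, so after a bounded transient
\begin{equation}\label{diff}
\psi^j_{k+1}=\chi_k(\psi^{j-1}_k-\psi^{j-1}_{k-1}),\quad j=1,2,3.
\end{equation}
Thus $\psi^3_{k+1}\ne0$ requires three of $\chi_{k-4},\ldots,\chi_k$ to equal $1$. In Step 1, $\chi_k=1$ occurs once in a long hold, twice in a coincidence, and never between events. Events are more than eight updates apart. Hence $\psi^3,\ldots,\psi^{l+3}$ vanish after a bounded time. From then on $\psi^0$ follows the old loop, and $\psi^1,\psi^2$ are given by \eqref{diff}. This preserves (b). The solution in (c) extends by \eqref{diff} to a solution of the new loop. Both facts hold for any choice of the $K_j$.

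For $\widehat{\mathbb T}_1=\widehat{\mathbb T}_2$ we have $\chi_k\equiv1$, and the loop is a time-invariant recursion. Substituting $\psi_k^j=y^{-k}\psi^j$ shows that $1/y$ can be an eigenvalue only if the matrix
\[
\Xi(y)=\Xi_0(y)-y^4(1-y)^3K(y)
\]
is singular. Here $\Xi_0(y)=I-yP-y^2Q$ and $K(y)=\sum_jK_jy^j$. For (a) it suffices to make $\Xi$ invertible on the disc $|y|\le1$.

All eigenvalues of $\Xi_0(0)=I$ and $\Xi_0(1)=I-H_1$ have real part $1$. So the principal logarithm of $\Xi_0(y)$ is analytic near $0$ and $1$, and it is real for real $y$. Choose a real matrix polynomial $\Omega$ that agrees with this logarithm up to $O(y^4)$ at $0$ and up to $O((1-y)^3)$ at $1$. Then
\[
\big(\Xi_0(y)-e^{\Omega(y)}\big)\big/\big(y^4(1-y)^3\big)
\]
is entire, with real Taylor coefficients. Let $K$ be a polynomial with rational coefficients that is uniformly close to it on the disc. Then $\Xi$ is uniformly close to $e^\Omega$, and is therefore invertible on the disc.

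It remains to fix the dimension. The matrix $H_1$ does not depend on $D$. The entries of $G'$ and $G''$ have modulus at most $1$, so $P$ lies in a compact set independent of $D$. The argument above applies to every $P$ in this set, with $Q=H_1-P$, and the resulting $K$ works on a neighborhood of $P$. Hence one finite list of rational polynomials serves all $D$. Let $l$ be their largest degree. The reduction selects a suitable $K$ from this list by the Schur stability test.
\end{pf}

\begin{rem}\label{rem:two}
For $\lambda=1$, the same matrices show that ISS for all phases and all periods with $0<T_1<1.1\,T_2$ is undecidable. The flow multiplies $\Phi(t,s)$ by $e^{-(t-s)}$. In the cases not covered by (a) and (b) we have $\chi_k\equiv0$, and the powers of $H_1$ are bounded. So the loop is ISS in all these cases if $D$ is unsolvable. If $D$ is solvable, the growth in (c) beats the flow once both periods are scaled down sufficiently.
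\end{rem}

\subsection{The ISS gain}

To use an ISS loop as a node of a larger network, a small-gain theorem needs a bound on its gain. The next result concerns such bounds. It requires neither special phases nor simultaneous jumps.

\begin{thm}\label{thm:gain}
Let $\widehat{\mathbb T}_2=\mathbb Z$ and $\widehat{\mathbb T}_1=\theta+(\sqrt5-1)\mathbb Z$, where $\theta$ is any number for which these sets are disjoint. From $D$ one can compute rational $P,Q,B$, of fixed size and independent of $\theta$, such that \eqref{loop} is ISS, with $\gamma^*=1$ if $D$ is unsolvable and $\gamma^*>1$ otherwise. Hence the bound $\gamma^*\le1$ is undecidable.
\end{thm}
\begin{pf}
Apply Lemma~\ref{lem:block} to $M_1,M_2$ with $\delta=1$, so that $X^4=Y^4=I$. Let $\tilde c,\tilde v$ have $c,v$ in block $0$ and zeros elsewhere. For $g\in\mathcal M(X,Y)$, the number $\tilde c^Tg\tilde v$ is zero or equals $c^TMv$ with $M\in\Gamma$, and every $M$ occurs.

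On vectors $z=(r,\zeta)\in\mathbb R\times\mathbb R^{8d}$ define
\[
Gz=(0,-\eps X\zeta),\qquad G'z=\big(0,\eps^2(YX\zeta+r\tilde v)\big).
\]
Put $P_0=(G'-G)(G-I)^{-1}$, $Q_0=G-P_0$ and $b=(1,0)$. For $P_0,Q_0$, formula \eqref{Hn} gives $H_1=G$ and $H_2=G'$. Since $Gb=0$, we also have $P_0b=-G'b$. Let $x_2=(z,\eta,o)$ with scalar $\eta,o$, let $u=(u_1,u_2)$, and use the update rule
\begin{align*}
z&\leftarrow P_0z+Q_0\bar z+\tfrac12(u_1-u_2)b,\\
\eta&\leftarrow-\tfrac12\eta+\tfrac12u_2,\\
o&\leftarrow\eta-\tilde c^T\zeta,
\end{align*}
where $\bar z$ is the copy of $z$ in $x_1$. Every hold contains one or two updates, and $\|G\|,\|G'\|\le1/4$. So the loop is exponentially stable.

Let $\zeta_{k,n}$ be the value of $\zeta$ after update $k+n$ when $b$ is added to the zero state at update $k$. Clearly $\zeta_{k,0}=0$. There are three cases.
\begin{itemize}
\item Update $k$ is the last of its hold, and the next hold has one update. Then all $\zeta_{k,n}$ vanish.
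\item Update $k$ is the last of its hold, and the next hold has two updates. Then $\zeta_{k,1}=0$ and $\zeta_{k,2}=\eps^2\tilde v$.
\item Update $k$ is the first of two in its hold. Then $\zeta_{k,1}=-\eps^2\tilde v$.
\end{itemize}
In each later hold, the value at its start is multiplied by $-\eps X$ after one update and by $\eps^2YX$ after two. So for $n\ge1$
\begin{equation}\label{resp}
\zeta_{k,n}=\alpha(-\eps)^ng\tilde v,\qquad\alpha\in\{0,\eps,1\},
\end{equation}
where $g$ is a product of fewer than $n$ factors $X,Y$. By \eqref{eps}, $|\zeta_{k,n}|\le4^{-n}$.

Let $x(0)=0$ and $\|u\|\le1$. The first rows of $P_0$ and $Q_0$ vanish, so $|r|\le1$. Also $|\zeta|\le1/3$ and $|\eta|\le1$, and $x_1$ only repeats earlier values of $x_2$. It remains to examine $o$.

After update $k+n+1$, the inputs $u_1^-(k)$ and $u_2^-(k)$ enter $o$ with the coefficients $h_{k,n}$ and $\ell_n-h_{k,n}$, where
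\[
h_{k,n}=-\tfrac12\tilde c^T\zeta_{k,n},\qquad \ell_n=\tfrac12(-\tfrac12)^n.
\]
So the largest value of $|o(t)|$ at an integer time $t$ is
\begin{equation}\label{sum}
\sum_{\substack{k\ge1,\ n\ge0\\k+n+1=t}}\big(|h_{k,n}|+|\ell_n-h_{k,n}|\big).
\end{equation}
Each term is at least $|\ell_n|$, and $\sum_n|\ell_n|=1$. If $D$ is unsolvable, then by \eqref{resp} every $h_{k,n}$ lies between $0$ and $\ell_n$. Each term then equals $|\ell_n|$, and $\gamma^*=1$.

Let $D$ be solvable, and choose $g\in\mathcal M(X,Y)$ with $\tilde c^Tg\tilde v=1$. Assign $X$ to $\la$ and $Y$ to $\lb$. By \eqref{rec} and $X^4=Y^4=I$, the product along $s_k$ is $X$ for even $k$ and $Y$ for odd $k$. Write $g=X^{e_0}Y^{e_1}X^{e_2}\cdots$ with $0\le e_j\le3$. By Lemma~\ref{lem:prefix}, $g$ is the product along a prefix $w$ of $W$ that is followed by $\la$.

Split $w$ into $J$ blocks $\la$ and $\la\lb$. The $j$th block has length
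\[
1+\lfloor(j+1)/\omega\rfloor-\lfloor j/\omega\rfloor.
\]
This is the number of integers in $(jT,(j+1)T)$, where $T=1+1/\omega=\sqrt5-1$. These $J$ numbers do not change under a small shift of the intervals. Since $T$ is irrational, there are arbitrarily late samples lying arbitrarily close below an integer. The hold after such a sample has two updates, and the next $J$ holds reproduce the blocks of $w$.

Let $k$ be the last update before such a sample, and let $n$ be the length of $w$ plus $2$. Then $\zeta_{k,n}=(-\eps)^ng\tilde v$ and $h_{k,n}=-\frac12(-\eps)^n$. The corresponding term of \eqref{sum} equals $|\ell_n|+\eps^n$. Letting $k\to\infty$ gives $\gamma^*\ge1+\eps^n$.
\end{pf}

\begin{cor}\label{cor:cert}
Consider any of the undecidable properties in Theorems~\ref{thm:fixed}, \ref{thm:iss} and \ref{thm:gain}. Suppose that a sufficient condition for it asks for a finite certificate whose validity can be checked by an algorithm. Then some loop \eqref{loop} with rational matrices has the property but has no certificate.
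\end{cor}
\begin{pf}
Otherwise, given $D$, search in parallel for an integer zero of $D$ and for a certificate for the associated loop. Exactly one search terminates, and this decides whether $D$ is solvable.
\end{pf}

\section{Discussion and Conclusion}

\cite{DF16} asked how precisely one can analyze subsystems that jump at different times. Corollary~\ref{cor:cert} gives a limit that is already present for linear subsystems and periodic impulses. It covers, for example, any search over clock-dependent polynomial Lyapunov functions, gains and dwell-time constants with rational coefficients and algorithmically checked inequalities, however high the degree. For the three properties considered, every such method misses some systems.

This does not conflict with converse Lyapunov theorems, such as those of \cite{BFP26}, since the existence of a Lyapunov function need not be decidable. It also does not exclude conditions that are optimal for given rate coefficients and gains, or tests that succeed when there is a positive margin.

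The results have several restrictions. The dimensions come from a universal Diophantine equation and are very large. Lyapunov stability in Theorems~\ref{thm:three} and \ref{thm:fixed} is not uniform in the initial time, and the proofs use the exact phases of the sequences. In Theorem~\ref{thm:iss} the ISS estimate may depend on the sequences, the interval of ratios is open, and the unstable solutions use simultaneous jumps. Theorem~\ref{thm:gain} concerns an exact bound and does not rule out approximation of the gain.

Two questions remain open. The first is whether ISS is decidable for one fixed pair of equally spaced sequences with a quadratic irrational ratio of periods. The second is whether uniform ISS is decidable when the ratio ranges over a closed interval.

\end{document}
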